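# Likelihood Theory for Large Markets with Bounded I.I.D. Returns: Gaussian Approximation without Dimension Restrictions

Claude

*Autonomous unpublished manuscript*

**Summary**

Consider a market whose discounted returns are i.i.d. over $N$ periods under a martingale measure and are bounded by $\delta\le 1/2$. Its prices form the likelihood process of a product experiment. We compare it with the Black-Scholes market that has the same covariances, which is a Gaussian shift experiment. The number of assets and their dependence are arbitrary. In statistical terms, the parameter set need not be compact or smooth. The approximation is governed instead by the number $k$ of portfolios among which the holder of an option may choose.

For $\delta=b/\sqrt N$ with $b$ fixed, the worst-case Le Cam distance for $k$-decision problems tends to zero if and only if $\log k=o(N)$. For $N\le k\le e^N$ its exact order is $\{(\log k/N)\log(eN/\log k)\}^{1/2}$. For fixed $k$ the worst-case distance tends to zero if and only if $\delta=o(N^{-1/4})$. If $k$ is fixed and merely $\delta\to0$, the Bayes risks still lie asymptotically between the Gaussian ones for sample sizes $(1\pm o(1))N$. Applications to minimax tests and American options are given.

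**Résumé**

Nous comparons un marché à rendements i.i.d., bornés par $\delta$, au marché de Black-Scholes de même covariance, sans restreindre le nombre d'actifs. Pour $\delta=b/\sqrt N$ avec $b$ fixé, la plus grande distance de Le Cam pour les problèmes à $k$ décisions tend vers zéro si et seulement si $\log k=o(N)$. Pour $k$ fixé, elle tend vers zéro si et seulement si $\delta=o(N^{-1/4})$.

*AMS subject classification:* Primary 62B15; Secondary 60F05, 91G20.

## 1 Introduction

Janssen and Tietje [10] identify positive price processes that admit a martingale measure with likelihood processes. Call prices become Bayes risks, and the passage from discrete markets to the Black-Scholes model becomes local asymptotic normality (LAN). Their limit theorems, like those in [9] and [11], keep the number of assets fixed. In large markets [12] this number grows, and an index may contain far more assets than there are trading dates.

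The same restriction is familiar in statistics. LAN gives convergence on finite parameter sets, and under compactness assumptions it gives convergence in Le Cam's distance [15]. For rates in fixed dimension see Mammen [16]. In infinite dimensions, Nussbaum [17] proved that density estimation is asymptotically equivalent to Gaussian white noise under Hölder smoothness greater than $1/2$; see also [19]. Brown and Zhang [4] showed that equivalence fails at smoothness $1/2$. Thus the full distance cannot be small on arbitrary parameter sets.

We ask which option prices, and which statistical decision problems, remain Gaussian when the parameter set is arbitrary. Throughout, the returns are i.i.d. in time and bounded by $\delta\le1/2$. Equivalently, we observe $N$ independent draws from a density that is uniformly within $\delta$ of one. The Gaussian model has the same covariances, and "worst case" refers to all such markets. The main results are the following.

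- In the LAN scale $\delta=b/\sqrt N$, with $b$ fixed, problems with $d$ parameters and $k$ decisions are asymptotically Gaussian in the worst case if and only if $\min\{d,\log k\}=o(N)$. For unrestricted $d$ and $N\le k\le e^N$ we determine the exact order of the error.
- For a fixed number of decisions, in particular for tests and basket options, the necessary and sufficient condition is $N\delta^4\to0$. Contiguity is not required.
- For a fixed number of decisions, $\delta\to0$ suffices if the sample size may be changed by a factor $1+o(1)$.

The closest earlier results are high-dimensional central limit theorems. The transport bounds of Zhai [21] and of Eldan, Mikulincer and Zhai [8] have order $\sqrt{d/N}$ up to logarithms. They essentially cover the case of few assets, but give nothing for $d\ge N$. Chernozhukov, Chetverikov and Kato [6] treat maxima of $k$ linear statistics when a higher power of $\log k$ is $o(N)$. Our payoffs are maxima of nonlinear functions of the central sequence, and their likelihood structure allows us to reach $\log k=o(N)$. Lindeberg's method with a soft maximum appears in Chatterjee [5], and the method has been used to prove universality of mutual information [13]. Other borrowed tools are credited where they occur.

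Section 2 introduces the models. Section 3 treats prices and tests without contiguity. Section 4 proves the main upper bound, and Section 5 shows that it is sharp. Section 6 deals with American options.

## 2 Large markets and the deficiency distance

The letters $c,C$ denote positive absolute constants, and $c_b,C_b$ depend only on $b$. Vectors are multiplied coordinatewise, and $|\cdot|$ is the Euclidean norm. We put
$$\rho(x)=x\sqrt{\log(e/x)}\quad(0<x\le1),\qquad \rho(x)=1\quad(x>1).$$
Then $\rho$ is nondecreasing and $\rho(x)/x$ is nonincreasing.

Let $X_1,X_2,\dots$ be i.i.d. with law $P_0$. Let $\Theta$ be any set of assets, with returns $g_\theta$ satisfying
$$\int g_\theta\,dP_0=0,\qquad |g_\theta|\le\delta\le\tfrac12 .\tag{2.1}$$
Put $\sigma^2=\sup_\theta\int g_\theta^2\,dP_0\le\delta^2$. The bond may be included as $g_\theta=0$. The normalized discounted prices
$$L^N_\theta=\prod_{j=1}^N(1+g_\theta(X_j))$$
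are martingales. They form the likelihood process of the experiment $E_N=\{((1+g_\theta)P_0)^N:\theta\in\Theta\}$.

Let $W_t(\theta)$ be jointly Gaussian Brownian motions with covariances $t\int g_\theta g_{\theta'}\,dP_0$. The Black-Scholes prices
$$\Lambda^t_\theta=\exp\Big(W_t(\theta)-\frac t2\int g_\theta^2\,dP_0\Big)$$
form the likelihood process of a Gaussian shift $G_t$. If $P_0$ is uniform on $[0,1]$, this is the white noise model with signal $1+g_\theta$ and noise level $t^{-1/2}$.

**Definition 2.1** An *option* is a function
$$\psi(x)=\max_{w\in K}\sum_\theta\pi_\theta w_\theta x_\theta ,$$
where $\pi$ is a probability vector on a finite set $\Theta'\subset\Theta$ and $K\subset[-1,1]^{\Theta'}$ is a nonempty compact set of *portfolios*. Its prices are $p_N=E\psi(L^N)$ and $v_t=E\psi(\Lambda^t)$. For $k\ge2$ put
$$\Delta_k(E_N,G_N)=\sup\{|p_N-v_N|:\ \psi\text{ has at most }k\text{ portfolios}\}.$$
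With a standard Gaussian vector $\gamma$, the *width* of $\psi$ is
$$\omega=\max\Big\{1,\ \sup_{|u|=1}E\max_{w\in K}\langle uw,\gamma\rangle\Big\}.$$

**Remark 2.2** (a) The price of $\psi$ is the largest Bayes gain for the prior $\pi$, when decision $w$ gains $w_\theta$ under $\theta$. Thus $\Delta_k$ is the deficiency distance for $k$-decision problems, and $\Delta_\infty=\sup_k\Delta_k$ is Le Cam's distance; see Torgersen [20].

(b) Calls and puts on baskets have $k=2$. An option on the best of $k$ baskets has $k$ portfolios.

(c) The width does not depend on $\pi$. With at most $d$ assets and $k$ portfolios we have $\omega^2\le\min\{d,2\log k\}$.

We also use the Poissonized market $\bar L^t=L^{N_t}$, where $N_t$ is an independent Poisson process of rate one. Its price is $\bar p_t=E\psi(\bar L^t)$.

**Lemma 2.3** *(a) The prices $p_N$ and $v_t$ are nondecreasing and lie in $[-1,1]$. Moreover,*
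$$E|L_\theta^N-1|\le\sigma\sqrt{2N},\qquad E|\Lambda^t_\theta-1|\le\sigma\sqrt t,\qquad |v_t-v_s|\le\sigma|\sqrt t-\sqrt s|.$$
*(b) For $0\le u\le\sqrt N$,*
$$\bar p_{N-u\sqrt N}-2e^{-u^2/4}\le p_N\le\bar p_{N+u\sqrt N}+2e^{-u^2/4}.$$
*(c) We have $|p_N-v_N|\le\sup_{t\le2N}|\bar p_t-v_t|+C\rho(\delta)$.*

**Proof:** The function $\psi$ is convex, $\psi(0)=0$, and $|\psi(x)-\psi(y)|\le\sum\pi_\theta|x_\theta-y_\theta|$. This gives the first claim. The next two bounds follow from Pinsker's inequality. For the last bound in (a), represent $W_t$ and $W_s$ in law as $\sqrt t\,W_1$ and $\sqrt s\,W_1$, and use that the $L_1$ distance of $N(x,1)$ and $N(y,1)$ is at most $|x-y|$.

Part (b) follows from monotonicity and the Poisson tail bounds. For (c) take $u=2\sqrt{\log(e/\delta)}$. If $u\le\sqrt N$, combine (a) and (b). Otherwise both prices are within $\sqrt2\sigma u$ of $\psi(1,\dots,1)$. $\square$

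The next lemma is a form of Maurey's sampling argument [18].

**Lemma 2.4** *Let $L$ be a random vector with $EL_\theta^2\le e$ for all $\theta$. Let $\theta_1,\dots,\theta_n$ be i.i.d. with law $\pi$, and let $\eta_1,\dots,\eta_n$ be i.i.d. with $E\eta_i=1$ and $E\eta_i^2\le e^2$. If these three families are independent, then*
$$0\le E\max_{w\in K}\frac1n\sum_{i=1}^nw_{\theta_i}\eta_iL_{\theta_i}-E\psi(L)\le\frac{C\omega}{\sqrt n}.$$

**Proof:** Condition on $L$. The lower bound is Jensen's inequality. By Gaussian symmetrization the difference is at most
$$\frac{\sqrt{2\pi}}n\,E\max_{w\in K}\sum_i\gamma_iw_{\theta_i}\eta_iL_{\theta_i}\le\frac{\sqrt{2\pi}\,\omega}n\,E\Big(\sum_i\eta_i^2L_{\theta_i}^2\Big)^{1/2}.$$
Here terms with equal $\theta_i$ are merged before the definition of $\omega$ is applied. $\square$

## 3 Option prices and tests without contiguity

In this section the total variance $N\sigma^2$ may be arbitrarily large.

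**Theorem 3.1** *Assume (2.1), and let $\psi$ have at most $k\ge2$ portfolios.*

*(a) For $0<\varepsilon\le1$,*
$$v_{(1-\varepsilon)N}-\eta\le p_N\le v_{(1+\varepsilon)N}+\eta,\qquad \eta=\frac{C\delta\log k}{\varepsilon}+2e^{-\varepsilon^2N/36}.$$
*(b) We have $\Delta_k(E_N,G_N)\le C\{\delta(1+\sigma\sqrt N)\log k\}^{1/2}$.*

**Remark 3.2** Lindeberg's method usually adds up absolute third-order errors. Here those errors are bounded by a small multiple of the nonnegative second-order term, so they can be absorbed into the sample size. The underlying property of the soft maximum is of the self-concordance type studied by Bach [2].

**Proof of Theorem 3.1:** For a positive vector $x$ put $\bar x=\sum\pi_\theta x_\theta$, and let $\mu=\pi x/\bar x$ be the posterior. For $\beta\ge1$ define
$$\psi_\beta(x)=\frac{\bar x}\beta\log\sum_{w\in K}e^{\beta\langle\mu,w\rangle}.$$
Then $0\le\psi_\beta(x)-\psi(x)\le\bar x\log k/\beta$.

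Fix a vector $g$ with coordinates in $[-\delta,\delta]$. Put $\bar g=\langle\mu,g\rangle$ and $c_w=\operatorname{Cov}_\mu(w,g)$, so that $|c_w|\le\delta$. Let
$$\varphi(y)=\psi_\beta(x(1+yg)),\qquad F(r)=\frac1\beta\log\sum_we^{\beta(\langle\mu,w\rangle+rc_w)}.$$
For $0\le y\le1$ and $r=y/(1+y\bar g)\in[0,2]$, direct calculation gives
$$\varphi(y)=\bar x(1+y\bar g)F(r),\qquad\varphi''(y)=\bar x(1+y\bar g)^{-3}F''(r).$$

Now $F''(r)/\beta$ is the variance of $c_w$ under the Gibbs weights at $r$. These weights differ from those at $0$ by factors in $[e^{-4\beta\delta},e^{4\beta\delta}]$. A variance is a minimal mean square deviation, so the same bounds hold for the variances. With $q=e^{10\beta\delta}$ we obtain
$$0\le q^{-1}\varphi''(0)\le\varphi''(y)\le q\varphi''(0).\tag{3.1}$$

Let $V(s,t)=E\psi_\beta(\bar L^s\Lambda^t)$ with independent factors. Take $x=\bar L^s\Lambda^t$, and let $g$ be an independent return vector. Since $Eg=0$, the generators of the two processes give
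$$\partial_sV=E\int_0^1(1-y)\varphi''(y)\,dy,\qquad\partial_tV=\tfrac12E\varphi''(0).$$
Differentiation is justified because the integrands are bounded by a multiple of $\bar x$. By (3.1), $q^{-1}\partial_tV\le\partial_sV\le q\,\partial_tV$. Integration along straight lines yields $V(0,t/q)\le V(t,0)\le V(0,qt)$. Hence
$$v_{t/q}-\frac{\log k}\beta\le\bar p_t\le v_{qt}+\frac{\log k}\beta\qquad(t\ge0).\tag{3.2}$$

For (a) choose $\beta$ so that $q=1+\varepsilon/3$. If this gives $\beta<1$, the claim is trivial for large $C$. Otherwise combine (3.2) with Lemma 2.3(b) for $u=\varepsilon\sqrt N/3$.

For (b) we may assume $z=\delta(1+\sigma\sqrt N)\log k\le1$. Take $\beta=2\log k/\sqrt z$. Then $\beta\ge1$ and $\beta\delta=2\sqrt z/(1+\sigma\sqrt N)\le2$. By (3.2) and Lemma 2.3(a), $|\bar p_t-v_t|\le C\sqrt z$ for $t\le2N$. Lemma 2.3(c) completes the proof. $\square$

**Corollary 3.3** *Assume (2.1). For disjoint nonempty hypotheses $\Theta_0,\Theta_1\subset\Theta$ let*
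$$R=\inf_\phi\Big\{\sup_{\Theta_0}E_\theta\phi+\sup_{\Theta_1}E_\theta(1-\phi)\Big\}$$
*be the minimax risk of testing. With $\eta$ as above for $k=2$,*
$$R(G_{(1+\varepsilon)N})-\eta\le R(E_N)\le R(G_{(1-\varepsilon)N})+\eta .$$

**Proof:** For a dominated experiment with likelihood process $L$, the Kraft-Le Cam theorem [15] states that
$$R=1-\inf\tfrac12E\Big|\sum_\theta(\pi^1_\theta-\pi^0_\theta)L_\theta\Big|,$$
where $\pi^i$ ranges over the finitely supported priors on $\Theta_i$. The expression after the infimum is the price of an option with two portfolios. $\square$

If $N\to\infty$ and $\delta\to0$, then $\varepsilon=\max\{\sqrt\delta,N^{-1/4}\}$ makes both $\varepsilon$ and $\eta$ tend to zero. The next example shows that the change of sample size cannot be omitted in general.

**Example 3.4 (Call on a large index)** Let $\delta=aN^{-1/4}$ with $a>0$ fixed. Take the bond and $d$ independent assets whose returns are $\delta$ and $-\delta/2$ with probabilities $1/3$ and $2/3$. Then $\sigma^2=\delta^2/2$, and the third moment is $\delta^3/4$. Choose $d=\lceil e^{N\sigma^2/2}\rceil$.

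In either market let $L_1,\dots,L_d$ be the final prices and $A$ their average. Put $F(x)=E[L_1;\log L_1\le x]$. For $u>0$,
$$F(\log d-u)-e^{-u/2}\le E\min\{A,1\}\le F(\log d+u)+e^{-u}.$$
For the lower bound, discard the prices above $de^{-u}$. The resulting average has variance at most $e^{-u}$. For the upper bound use $P(\max_iL_i>de^u)\le e^{-u}$. This is the usual truncation for Derrida's random energy model.

In the Gaussian market $F$ is the distribution function of $N(N\sigma^2/2,N\sigma^2)$. In the discrete market it is asymptotically normal, with variance $N\sigma^2(1+o(1))$ and mean
$$N\,E[(1+g)\log(1+g)]=N\sigma^2/2-N\delta^3/24+O(1).$$
Take $u=N^{1/8}$. The call price $E(A-1)^+=1-E\min\{A,1\}$ tends to $1/2$ in the Gaussian market. In the discrete market it tends to $1-\Phi(\sqrt2a^2/24)$, where $\Phi$ is the standard normal distribution function. Hence $\liminf\Delta_2(E_N,G_N)>0$.

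## 4 A central limit theorem for large financial experiments

In the LAN scale Theorem 3.1 requires $\log k=o(\sqrt N)$. The following theorem reaches $\log k=o(N)$.

**Theorem 4.1** *Under (2.1), every option of width $\omega$ satisfies*
$$|p_N-v_N|\le C(1+N\delta^2)\,\rho(\delta\omega).$$
*In particular, for a market with at most $d\le\infty$ assets,*
$$\Delta_k(E_N,G_N)\le C(1+N\delta^2)\,\rho\big(\delta\sqrt{\min\{d,\log k\}}\big).$$

**Remark 4.2** The proof first samples somewhat fewer than $\delta^{-2}$ assets and multiplies each by an independent lognormal factor. The derivative of the price along an interpolation is then bounded by the oscillation of a function $H$ of one variable. The Poisson structure makes $H$ almost periodic, and the lognormal noise makes a high derivative of $H$ small. Together these facts force $H$ to be almost constant.

**Proof of Theorem 4.1:** We may assume $\delta\omega\le1$.

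*Step 1: Reductions.* By Lemma 2.3(c) it suffices to compare $\bar p_T$ and $v_T$ for $T\le2N$. Split $[0,T]$ into at most $1+2N\delta^2$ intervals of length at most $\delta^{-2}$. Replace the Poisson factors by Gaussian ones, one interval at a time.

Given the product $x$ of all other factors, $y\mapsto\psi(xy)$ is $\sum\pi_\theta x_\theta$ times an option of the same width. This multiplier has expectation one. It therefore suffices to prove
$$|\bar p_T-v_T|\le C\rho(\delta\omega)\qquad\text{when }T\delta^2\le1.\tag{4.1}$$

Choose
$$m=\Big\lceil\log_2\frac2{\delta\omega}\Big\rceil,\qquad n=\Big\lfloor\frac1{256\,m\delta^2}\Big\rfloor,\qquad\kappa=\delta\sqrt n .$$
If $n=0$, then $\rho(\delta\omega)\ge c$ and there is nothing to prove. Otherwise $\kappa\sqrt m\le1/16$ and
$$\epsilon:=\frac\omega{\sqrt n}+\delta\sqrt{\log(en)}+2^{-m}\le C\rho(\delta\omega).\tag{4.2}$$

Apply Lemma 2.4 to both markets, with $\log\eta_i\sim N(-1,2)$. This costs $C\epsilon$. From now on fix the sampled assets and label them $1,\dots,n$. The resulting set $K\subset[-1,1]^n$ has width at most $\omega$.

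Let $\nu$ be $T$ times the law of their return vector $g\in\mathbb R^n$. Let $\Pi$ be a Poisson random measure with intensity $\nu$, and put
$$Z=\int g\,d\Pi,\qquad\Sigma=\int gg^\top d\nu,\qquad f(z)=\max_{w\in K}\frac1n\sum_iw_ie^{z_i-1-\Sigma_{ii}/2}.$$
We have $\int g\,d\nu=0$, $|g|\le\kappa$ and $\Sigma_{ii}\le1$.

The variable $\log\bar L^T_i-Z_i+\Sigma_{ii}/2$ has mean $O(T\delta^3)$ and variance $O(T\delta^4)$. Since $|e^x-e^y|\le(e^x+e^y)|x-y|$, the Cauchy-Schwarz inequality gives $E|\bar L_i^T-e^{Z_i-\Sigma_{ii}/2}|\le C\delta$.

For $0\le t\le1$ put $\alpha=\sqrt{1-t}$ and $B=I+t\Sigma$. Let $\gamma\sim N(0,I)$, $\zeta\sim N(0,B)$ and $\Pi$ be independent, and set
$$u_t(z)=Ef(z+\gamma+\zeta).$$
Then $Eu_t(\alpha Z)$ is the sampled Gaussian price at $t=1$. At $t=0$ it is within $C\delta$ of the sampled Poisson price. Thus (4.1) follows once we show
$$\Big|\frac d{dt}Eu_t(\alpha Z)\Big|\le\frac{C\epsilon}{\sqrt t}\qquad(0<t<1).\tag{4.3}$$

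The differentiations below are justified because $u_t$ is smooth, its derivatives grow at most exponentially, and $Z$ has all exponential moments. The function $f$ is locally Lipschitz. Almost surely there is a maximizer $w^*\in K$ with
$$\nabla f(\alpha Z+\gamma+\zeta)=\frac{w^*U}n,\qquad U_i=e^{\alpha Z_i+\gamma_i+\zeta_i-1-\Sigma_{ii}/2},\qquad EU_i^2\le C.\tag{4.4}$$

*Step 2: A function of one variable.* Fix $t$ and write $u=u_t$. Let $\partial_g$ denote differentiation along $g$, and define
$$H(y)=\int E\,\partial_g^2u(\alpha Z+yg)\,\nu(dg).$$
Mecke's formula [14] states that $E\int F(g,\Pi)\,\Pi(dg)=\int EF(g,\Pi+\delta_g)\,\nu(dg)$, where $\delta_g$ is the unit mass at $g$. Together with $\int g\,d\nu=0$ it gives $E\langle Z,\nabla u(\alpha Z)\rangle=\int_0^\alpha H(y)\,dy$. Consequently
$$\frac d{dt}Eu_t(\alpha Z)=\frac12H(0)-\frac1{2\alpha}\int_0^\alpha H(y)\,dy .$$
It remains to bound the oscillation of $H$ on $[0,\alpha]$.

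Put $D_j=H^{(j)}(\alpha)-H^{(j)}(0)$. By the mean value theorem,
$$\operatorname{osc}H^{(j)}\le\alpha\sup|H^{(j+1)}|\le|D_j|+\operatorname{osc}H^{(j+1)}.$$
Hence
$$\operatorname{osc}H\le\sum_{j=0}^{m-1}|D_j|+2\sup_{[0,\alpha]}|H^{(m)}|.\tag{4.5}$$
A second use of Mecke's formula shows that
$$D_j=E\int\partial_g^{j+2}u(\alpha Z)\,(\Pi-\nu)(dg).\tag{4.6}$$

*Step 3: Integration by parts.* For a symmetric matrix $A$ let
$$S(A)=\int_0^\infty e^{-rB}Ae^{-rB}\,dr .$$
Then $S(A)B+BS(A)=A$, and $S$ preserves the order of symmetric matrices. Since $B\ge I$ commutes with $\Sigma$,
$$S(\Sigma)\le\frac I{2t},\qquad S(2\Sigma+I)\le\frac It,\qquad\operatorname{tr}S(A)\le\tfrac12\operatorname{tr}A\quad(A\ge0).\tag{4.7}$$
Write $S_g=S(gg^\top)$ and $|x|_g^2=\langle x,S_gx\rangle$. Then
$$E|\zeta|_g^2=\tfrac12|g|^2,\qquad\int|x|_g^2\,\nu(dg)\le\frac{|x|^2}{2t}.\tag{4.8}$$

Gaussian integration by parts in $\zeta$ gives
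$$\partial_g^2u(z)=2\operatorname{tr}(S_gB\,\nabla^2u(z))=2E\langle\nabla f(z+\gamma+\zeta),S_g\zeta\rangle .$$
A shift of $z$ by $yg$ can be absorbed in $\gamma$ through the density
$$e_g(y)=\exp\big(y\langle g,\gamma\rangle-y^2|g|^2/2\big)=\sum_{j\ge0}h_j(g)\frac{y^j}{j!}.$$
The Hermite polynomials $h_j(g)$ are orthogonal, with $Eh_j(g)^2=j!\,|g|^{2j}$. We obtain
$$\partial_g^{j+2}u(z+yg)=2E\big[e_g^{(j)}(y)\langle\nabla f(z+\gamma+\zeta),S_g\zeta\rangle\big].\tag{4.9}$$

For $0\le y\le1$,
$$E\,e_g^{(m)}(y)^2\le\sum_{l\ge0}\frac{(m+l)!}{l!^2}\kappa^{2(m+l)}\le m!\,(2\kappa^2)^me^{2\kappa^2}\le2\cdot4^{-m}.$$
In (4.9) use $|\langle x,S_g\zeta\rangle|\le|x|_g|\zeta|_g$, and then the Cauchy-Schwarz inequality for $E\int d\nu$. By (4.4), (4.8) and the independence of $\gamma$ and $\zeta$,
$$|H^{(m)}(y)|\le C(nt)^{-1/2}(4^{-m}\operatorname{tr}\Sigma)^{1/2}\le C\,2^{-m}t^{-1/2}.\tag{4.10}$$

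*Step 4: Decoupling.* Fix $j<m$, and note that $Eh_j(g)^2\le4^{-j}$. Put $V_g=h_j(g)S_g\zeta$ and $J=\int V_g\,d(\Pi-\nu)$. By (4.4), (4.6) and (4.9),
$$D_j=\frac2nE\langle w^*,UJ\rangle .$$

Both $U$ and $J$ depend on $\Pi$. We separate them by random splitting, as in decoupling theory [7]. Assign each point of $\Pi$ to $\Pi'$ or $\Pi''$ by a fair coin. These are independent Poisson measures with intensity $\nu/2$. Define
$$U_i'=e^{\gamma_i+\zeta_i-1-\Sigma_{ii}/2}\prod_{g\in\Pi'}(2e^{\alpha g_i}-1),\qquad J''=\int V_g\,d(2\Pi''-\nu).$$
The exponential formula for Poisson products and $\int g\,d\nu=0$ give $E(U_i')^2\le C$. Averaging over the coins yields
$$E[U_i'J_i''\mid\Pi,\gamma,\zeta]=U_i(J_i-Q_i),\qquad Q_i=\int(1-e^{-\alpha g_i})V_{g,i}\,d\Pi .$$
By Jensen's inequality, for either sign,
$$\pm D_j\le\frac2nE\max_{w\in K}\langle wU',\pm J''\rangle+C\max_i\|Q_i\|_2 .\tag{4.11}$$

*Step 5: The correction term.* Fix $i$, let $\mathbf e_i$ be the $i$-th unit vector, and put $a(g)=(1-e^{-\alpha g_i})h_j(g)$. Then $Ea(g)^2\le4\delta^24^{-j}$. Computing the Poisson second moment, and then averaging over $\zeta$, gives
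$$EQ_i^2=E\int a(g)^2\langle\mathbf e_i,S_g\zeta\rangle^2d\nu+E\Big|B^{1/2}\int a(g)S_g\mathbf e_i\,d\nu\Big|^2 .$$
The first term is at most $C\delta^24^{-j}/t$ by (4.8).

The vector in the second term equals $\int_0^\infty Be^{-rB}x(r)\,dr$, where
$$x(r)=B^{-1/2}\int a(g)\,g\,\langle g,e^{-rB}\mathbf e_i\rangle\,d\nu .$$
Test $x(r)$ against unit vectors and use $\Sigma\le B/t$. This gives
$$E|x(r)|^2\le\frac1tE\int a(g)^2\langle g,e^{-rB}\mathbf e_i\rangle^2d\nu\le\frac{4\delta^24^{-j}}t\,e^{-2r}\Sigma_{ii}.$$
Put $r_0=1/(n+1)$. Since $B\le(n+1)I$, we have $\int_0^\infty(r+r_0)B^2e^{-2rB}dr\le I$. The Cauchy-Schwarz inequality therefore gives
$$\Big|\int_0^\infty Be^{-rB}x(r)\,dr\Big|^2\le\int_0^\infty\frac{|x(r)|^2}{r+r_0}\,dr .$$
Altogether,
$$\|Q_i\|_2\le C\,2^{-j}\delta\sqrt{\log(en)/t}.\tag{4.12}$$

*Step 6: The decoupled term.* Condition on $\Pi',\gamma,\zeta$. Symmetrize $\Pi''$ with an independent copy, and replace the resulting signs by Gaussian variables. This bounds the first term of (4.11) by
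$$\frac CnE\max_{w\in K}\langle wU',\Gamma^{1/2}\gamma'\rangle,\qquad\Gamma=\int V_gV_g^\top d\tilde\Pi .\tag{4.13}$$
Here $\tilde\Pi$ is Poisson with intensity $\nu$, the vector $\gamma'$ is standard Gaussian, and both are independent of everything else.

Put $\Xi_g=|\zeta|_g+|\langle g,\gamma\rangle|+\kappa\sqrt m$. A standard normal variable $\xi$ satisfies $\|\xi\|_p\le\sqrt p$. Hence (4.8) and Minkowski's inequality give
$$\|\Xi_g\|_{2m}\le4\kappa\sqrt m\le\tfrac14 .$$
The representation $h_j(g)=E[(\langle g,\gamma\rangle+\mathrm i|g|\xi)^j\mid\gamma]$ shows that $|h_j(g)|\le\Xi_g^j$. Consequently
$$V_gV_g^\top\le h_j(g)^2|\zeta|_g^2\,S_g\le\Xi_g^{2j+2}S_g\le4^{-j}\big(1+(2\Xi_g)^{2m}\big)S_g .$$

Let $\hat\Sigma=\int gg^\top d\tilde\Pi$ and
$$A=(\hat\Sigma-2\Sigma-I)_++\int(2\Xi_g)^{2m}gg^\top d\tilde\Pi .$$
By (4.7), $\Gamma\le4^{-j}(I/t+S(A))$. Lemma A.1 of the appendix and $E(2\Xi_g)^{2m}\le4^{-m}$ give
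$$E\operatorname{tr}A\le n\kappa^2e^{-1/\kappa^2}+4^{-m}\operatorname{tr}\Sigma\le2n\,4^{-m}.$$

Increasing a Gaussian covariance increases the expectation of a convex function. We may thus replace $\Gamma^{1/2}\gamma'$ in (4.13) by a sum of conditionally independent Gaussian vectors with covariances $4^{-j}I/t$ and $4^{-j}S(A)$. Bound the contribution of the first by the width, and that of the second by its norm. Then (4.13) is at most
$$\frac{C\,2^{-j}}nE\Big[|U'|\Big(\frac\omega{\sqrt t}+\sqrt{\operatorname{tr}A}\Big)\Big]\le C\,2^{-j}\Big(\frac\omega{\sqrt{nt}}+2^{-m}\Big).$$

With (4.11) and (4.12) this proves $|D_j|\le C2^{-j}\epsilon/\sqrt t$. Inserting this bound and (4.10) into (4.5) gives (4.3). $\square$

**Example 4.3 (Basket options)** For $\delta=b/\sqrt N$ we obtain $\Delta_2(E_N,G_N)\le C_b\sqrt{\log(eN)/N}$. This bounds the pricing error of all normalized basket calls and puts, whatever the number of assets and their correlations.

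## 5 The exact range of the Gaussian approximation

Let $\mathcal D_k(N,\delta,d)$ be the supremum of $\Delta_k(E_N,G_N)$ over all markets satisfying (2.1) with at most $d$ assets. We omit $d$ when it is unrestricted.

**Theorem 5.1** *Fix $b>0$.*

*(a) For $N\ge N_0(b)$ and $2\le k\le e^N$,*
$$c_b\sqrt{\frac{\log k}N\min\Big\{\log k,\ \log\frac{eN}{\log k}\Big\}}\le\mathcal D_k\Big(N,\frac b{\sqrt N}\Big)\le C_b\sqrt{\frac{\log k}N\log\frac{eN}{\log k}}.$$
*The two bounds have the same order when $N\le k\le e^N$.*

*(b) For any sequences $k_N\ge2$ and $d_N\ge1$, possibly infinite, $\mathcal D_{k_N}(N,b/\sqrt N,d_N)\to0$ if and only if $\min\{d_N,\log k_N\}=o(N)$.*

*(c) For fixed finite $k\ge2$ and $0<\delta_N\le1/2$, $\mathcal D_k(N,\delta_N)\to0$ if and only if $N\delta_N^4\to0$.*

**Remark 5.2** The lower bound uses cells that contain few observations, as does the counterexample of Brown and Zhang [4]. The logarithmic factor comes from letting the holder select cells with exceptionally large counts.

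**Proof of Theorem 5.1:** The upper bound in (a) and sufficiency in (b) follow from Theorem 4.1. Part (c) follows from Theorem 3.1(b) and Example 3.4, since $\mathcal D_k$ is nondecreasing in $k$ and $\delta$. For the remaining claims we may assume $b\le1$. Put $\delta=b/\sqrt N$.

*The market.* Let $D\ge4$ be an integer to be fixed below. Let $\ell\ge1$ be an integer, let $r\ge1$ be odd, and put $M=(7D)^\ell$. Assume
$$\ell rM\le N,\qquad\ell^2r\le N.\tag{5.1}$$
There are $r$ groups of $M$ cells. An observation falls into each cell with probability $2\ell/(DN)$, and into no cell with the remaining probability. It also carries an independent fair sign $\varepsilon$.

For $\theta\in\{-1,1\}^{rM}$ let $g_\theta=\delta\varepsilon\theta_i$ in cell $i$, and $g_\theta=0$ outside the cells. Take $\pi$ uniform. A portfolio selects one cell from each group, say $i_1,\dots,i_r$, and has
$$w_\theta=\operatorname{sign}(\theta_{i_1}+\dots+\theta_{i_r}).$$
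There are at most $M^r$ portfolios. We evaluate the prices as Bayes gains, under the joint law of $\theta$ and the data.

*The discrete price.* In the Poisson market at time $N/2$ the cells are independent. Let $S_i$ be the sum of the signs observed in cell $i$. The posterior mean of $\theta_i$ is $m_i=\tanh(S_i\operatorname{artanh}\delta)$, which has a symmetric law. Considering the event of exactly $\ell$ observations, all positive, gives
$$P(S_i\ge\ell)\ge e^{-\ell/D}\frac{(\ell/2D)^\ell}{\ell!}\ge(2eD)^{-\ell}\ge\frac1{M-1}.$$
Within one group, with probability at least $(1-e^{-1})/2$, the first cell has $S_i\le0$ and another has $S_i\ge\ell$. Since $\delta\ell\le1$,
$$E\max_im_i=\tfrac12E\big(\max_im_i-\min_im_i\big)\ge\delta\ell/10 .$$

Select the cell with the largest $m_i$ in each group. The selected coordinates of $\theta$ are i.i.d. signs with mean at least $\delta\ell/10$. The expected majority of $r$ independent signs with mean $x$ vanishes at $x=0$ and has derivative
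$$r\binom{r-1}{(r-1)/2}2^{1-r}(1-x^2)^{(r-1)/2}.$$
This derivative is nonnegative, and it is at least $c\sqrt r$ for $0\le x\le1/(10\sqrt r)$. As $\delta\ell\sqrt r\le1$, Lemma 2.3(b) gives
$$p_N\ge c_0\,\delta\ell\sqrt r-2e^{-N/16},$$
where $c_0$ does not depend on $D$.

*The Gaussian price.* Here we observe $Y=\sqrt\lambda\,\theta+\gamma$ with $\lambda=2\ell\delta^2/D\le1/2$. The function $F_w(y)=E[w_\theta\mid Y=y]$ satisfies $EF_w(Y)=0$ and
$$\partial_iF_w(y)=\sqrt\lambda\operatorname{Cov}(w_\theta,\theta_i\mid Y=y).$$
The posterior is a product measure, so Bessel's inequality gives $|\nabla F_w|\le\sqrt\lambda$.

The density of $Y$ is proportional to $\prod_ie^{-y_i^2/2}\cosh(\sqrt\lambda\,y_i)$. Its negative logarithm has Hessian at least $I/2$. For such a law, the Bakry-Émery criterion and Herbst's argument [3] give $Ee^{uF}\le e^{u^2\operatorname{Lip}(F)^2}$ for every centered Lipschitz function $F$. Hence
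$$v_N=E\max_wF_w(Y)\le2\sqrt{\lambda\log M^r}=2\sqrt{\frac{2\log(7D)}D}\;\delta\ell\sqrt r .$$

Fix $D$ so large that the last coefficient is at most $c_0/2$. For $N\ge N_0(b)$ we obtain
$$p_N-v_N\ge c\,\delta\ell\sqrt r.\tag{5.2}$$

*Choice of the parameters.* Put $A=7D$ and $s=\log k$. If $\log A\le s\le N/A$, take
$$\ell=\Big\lfloor\frac{\min\{s,\log(N/s)\}}{\log A}\Big\rfloor,$$
and let $r$ be the largest odd integer with $r\ell\log A\le s$. Then (5.1) holds, $M^r\le k$, and $\ell^2r\ge c\,s\min\{s,\log(eN/s)\}$. Thus (5.2) proves (a) in this range. The range $s>N/A$ follows by monotonicity in $k$.

For $2\le k<A$ use a single cell of probability $1/(9N)$, the two returns $\pm\delta\varepsilon$, and $\psi(x)=|x_+-x_-|/2$. Telescoping the product gives $p_N\le\delta/9$, whereas $v_N=2\Phi(\delta/3)-1\ge\delta/4$. This completes (a).

*The number of assets.* Suppose that $\min\{d_N,\log k_N\}\ge aN$ along a subsequence, with $a>0$. Apply the construction with $k=\lfloor e^{a'N}\rfloor$, where $0<a'\le\min\{a,1/A\}$. For large $N$ the gap in (5.2) is at least $c_b\sqrt{a'\log(1/a')}$.

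Now sample $\lceil aN\rceil$ assets by Lemma 2.4, with $\eta_i=1$. On average this does not lower $p_N$, and it raises $v_N$ by at most $C\sqrt{a'/a}$. If $a'$ is small enough, some sample therefore keeps a gap that is bounded away from zero. This proves (b). $\square$

**Remark 5.3** Two cases remain open. For $k<N$ the bounds in (a) can differ by a factor of order $\sqrt{\log N/\log k}$. When $k$ and $N\delta^2$ both tend to infinity, Theorems 3.1 and 4.1 give sufficient conditions, but we do not determine the exact one. All lower bounds refer to the Gaussian model with matching covariances.

## 6 American options

Continuation values involve infinitely many portfolios, but their width remains small. Hence Theorem 4.1 also applies to the filtered experiments.

**Corollary 6.1** *Assume (2.1) with $\delta=b/\sqrt N$. Let $\psi_0,\dots,\psi_N$ be options with a common $\pi$ and at most $k\ge2$ portfolios each. Then*
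$$\Big|\sup_\tau E\psi_\tau(L^\tau)-\sup_\tau E\psi_\tau(\Lambda^\tau)\Big|\le C_b\,\rho\Big(\sqrt{\frac{\log(kN)}N}\Big)^{1/3},$$
*where $\tau$ ranges over the stopping times of the respective market with values in $\{0,\dots,N\}$. In particular, for fixed $b$ the error tends to zero if $\log k=o(N)$.*

**Proof:** Put $r=\rho(\sqrt{\log(kN)/N})$ and $h=\lceil Nr^{2/3}\rceil$. Divide the dates into $J\le Cr^{-2/3}$ blocks $[ih,(i+1)h)$, and let $\bar\psi_i$ be the maximum of the payoffs in block $i$. Define
$$V_{J-1}=\bar\psi_{J-1},\qquad V_i(x)=\max\{\bar\psi_i(x),\,EV_{i+1}(x\Lambda^h)\}.$$
Define $\tilde V_i$ in the same way with $L^h$.

Once a portfolio is chosen, its value is a martingale. Forcing the holder to decide at the start of each block can therefore only lower the price. Allowing the decision at the end of the block can only raise it, where the market is continued beyond $N$ if necessary.

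With $\mathbf 1=(1,\dots,1)$, the Gaussian American price thus lies between $V_0(\mathbf 1)$ and $EV_0(\Lambda^h)$. These differ by at most $\sigma\sqrt{2h}\le C_br^{1/3}$, by Lemma 2.3(a). The same holds for the discrete price and $\tilde V_0$.

Each $V_i$ is an option. Its portfolio set is the closure of the vectors $E[w\Lambda^\tau]$ produced by exercise strategies $(\tau,w)$. A strategy chooses among at most $k(N+1)$ pairs of a date and a portfolio. Hence, for $|u|=1$,
$$E_\gamma\sup_{(\tau,w)}\langle uE[w\Lambda^\tau],\gamma\rangle\le\sqrt{2\log(k(N+1))}\;E\sup_{t\le N}|u\Lambda^t|\le C_b\sqrt{\log(kN)},$$
where the last step is Doob's inequality. Theorem 4.1 now gives, for positive $x$,
$$|EV_i(xL^h)-EV_i(x\Lambda^h)|\le C_b\,r\sum_\theta\pi_\theta x_\theta .$$
By backward induction, $|\tilde V_0(\mathbf 1)-V_0(\mathbf 1)|\le C_bJr\le C_br^{1/3}$. $\square$

## A Appendix

The following is a Poisson form of the matrix bound of Ahlswede and Winter [1].

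**Lemma A.1** *Let $\Pi$ be a Poisson random measure with finite intensity $\nu$ on $\{g\in\mathbb R^n:|g|\le\kappa\}$. Put $\hat\Sigma=\int gg^\top d\Pi$ and $\Sigma=E\hat\Sigma$. Then*
$$E\operatorname{tr}(\hat\Sigma-2\Sigma-I)_+\le n\kappa^2e^{-1/\kappa^2}.$$

**Proof:** Let $\hat\Sigma_s$ correspond to the intensity $s\nu$, and put $Y_s=(\hat\Sigma_s-2s\Sigma)/\kappa^2$. For $0\le P\le I$, the Golden-Thompson inequality gives
$$\operatorname{tr}e^{Y+P}\le\operatorname{tr}(e^Ye^P)\le\operatorname{tr}e^Y+(e-1)\operatorname{tr}(e^YP).$$
Therefore
$$\frac d{ds}E\operatorname{tr}e^{Y_s}\le\frac{e-3}{\kappa^2}\,E\operatorname{tr}(e^{Y_s}\Sigma)\le0,$$
and so $E\operatorname{tr}e^{Y_1}\le n$. Now apply $(\kappa^2y-1)_+\le\kappa^2e^{y-1/\kappa^2}$ to the eigenvalues of $Y_1$. $\square$

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48:569–579, 2002.

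[2] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4:384–414, 2010.

[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] L. D. Brown and C.-H. Z. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26:279–287, 1998.

[5] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[6] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41:2786–2819, 2013.

[7] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[8] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48:2494–2524, 2020.

[9] H. He. Convergence from discrete- to continuous-time contingent claims prices. *Rev. Financial Stud.*, 3:523–546, 1990.

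[10] A. Janssen and M. Tietje. Applications of the likelihood theory in finance: modelling and pricing. *Int. Stat. Rev.*, 81:107–133, 2013.

[11] A. Janssen and M. Tietje. Statistical likelihood methods in finance. arXiv:1310.4400, 2013.

[12] Yu. M. Kabanov and D. O. Kramkov. Large financial markets: asymptotic arbitrage and contiguity. *Theory Probab. Appl.*, 39:182–187, 1994.

[13] F. Krzakala, J. Xu and L. Zdeborová. Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*, 2016.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

[15] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[16] E. Mammen. The statistical information contained in additional observations. *Ann. Statist.*, 14:665–678, 1986.

[17] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24:2399–2430, 1996.

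[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[19] K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.*, 1:101–170, 2018.

[20] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

[21] A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 170:821–845, 2018.
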